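# Threshold Networks Have Subquadratic Analog Simulations

Claude

*Autonomous unpublished manuscript*

This paper asks whether the quadratic capacity of analog neural networks allows a small analog net to replace a large threshold net. A threshold network with $N$ nodes may have on the order of $N^2$ real weights. We show that, if its depth is bounded, it can be simulated exactly on Boolean inputs by a sigmoidal or ReLU network with $N^{3/2}$ weights, up to logarithmic factors. The exponent $3/2$ is optimal for piecewise polynomial activations, already at depth two. With no restriction on depth, the exponent $9/5$ suffices.

## 1. INTRODUCTION

A network of hard-threshold gates with $w$ weights has VC dimension $O(w\log w)$ [2]. Koiran and Sontag [11] showed that analog gates raise this to $\Omega(w^2)$, matching the upper bound of Goldberg and Jerrum [7] for piecewise polynomial activations. Their network keeps a table of $w^2$ bits in the digits of $O(w)$ weights and retrieves one entry on demand. Refinements of this device give nearly tight VC bounds in terms of depth [1] and nearly optimal memorization of labeled samples [17].

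At the end of [11], a network of $w$ weights made of linear and threshold gates is rewritten as a pure threshold network with $O(w^2)$ weights. We consider the opposite direction. *Can every densely connected threshold network be replaced by an analog network with polynomially fewer weights, and if so, how few?* This asks for more than storage. A lookup uses one entry of a table, whereas the evaluation of a network involves all of its weights at once.

Earlier comparisons of the two models exhibit particular Boolean functions for which analog gates are more economical [4, 14]. Recent examples, due to Li, Reichman, Williams, and Wu [13], include parity and inner product. The general simulations that we know of save nothing: the one in [11] proceeds gate by gate, and the conversion of wide nets into deep ones in [18] does not reduce the number of parameters. Table-based methods for matrix–vector products [20] save logarithmic factors.

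For small integer weights there is a classical shortcut, which is to write many short numbers side by side in one long number (see, e.g., [5]). One linear gate then computes all the weighted sums of a layer, and these can be read off as in [11]. For $N$ gates with $b$-bit weights, this costs about $Nb$ weights. But a general threshold gate needs $b$ of order $N\log N$ [9, 15], so the sums of a single layer already have $N^2$ digits. A subquadratic simulation must find their signs without reading most of these digits, and it must be right on every input.

We show that this can be done. At bounded depth the cost is $N\sqrt b$ up to logarithmic factors, and hence $N^{3/2}$ for arbitrary real weights. Both bounds are optimal for piecewise polynomial activations. Thus a bounded-depth threshold net with $w=\Theta(N^2)$ real weights can be replaced by one with about $w^{3/4}$ analog weights, but not in general by one with $w^{1/2}$, as a comparison of VC dimensions would suggest. For unbounded depth we obtain $N^{9/5}$, which we do not know to be optimal.

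The construction first locates the leading digits of each sum by bisection, using residues modulo primes. Testing truncated sums modulo primes is an idea from the simulation of large weights by small ones [8, 10], and bisection with randomized equality tests appears in [16]. The primes that we can afford are too short to be reliable, but they can be chosen so that few gates are wrong on any input. A second stage finds those gates by group testing and evaluates them exactly. Unbounded depth is handled with the decomposition of Frank and Tardos [6]. Section 2 gives these constructions for an auxiliary set of gates, Section 3 passes to a single activation function, and Section 4 proves the lower bound. The last section contains some remarks and open questions.

### Basic Terminology and Definitions

We use the networks of [11]. A *network* is a directed acyclic graph whose *nodes* are inputs and *gates*. A gate with activation $\sigma$ and incoming values $y_1,\dots,y_k$ outputs $\sigma(w_0+\sum w_iy_i)$ and has $k+1$ *weights*. The *depth* of a node is the length of a longest path ending there, and the depth of the network is the largest depth of a node. A network *computes* a Boolean function if comparing its output with a fixed threshold gives that function on all Boolean inputs.

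A *linear* gate has the identity as activation. A *threshold* gate has activation $H$, where $H(z)=1$ for $z\ge0$ and $H(z)=0$ otherwise. A *ramp* (ReLU) gate has activation $\rho(z)=\max(z,0)$. A *threshold network* has Boolean inputs and threshold gates only. It has *$b$-bit weights* if all its weights are integers of absolute value less than $2^b$. Every threshold gate with $n$ Boolean inputs is equivalent to one with $O(n\log 2n)$-bit weights [15]. So a threshold network with $N$ nodes may always be assumed to have $O(N\log N)$-bit weights.

Logarithms are binary, and $\tilde O$ hides a fixed power of $\log N$. We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition. The integer in $[-q/2,q/2)$ congruent to $z$ modulo $q$ is denoted by $[z]_q$.

## 2. CIRCUITS OF LINEAR, THRESHOLD, AND SWITCH GATES

A *switch* takes a bit $u$ and a number $z$, outputs $uz$, and counts as two weights. A *circuit* is a network of linear, threshold, and switch gates with integer weights, used on a finite set of integer inputs. It may have several outputs. Boolean operations and comparisons of integers cost $O(1)$ weights each. Switches will be eliminated in Section 3.

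We begin with a single layer. Integer inputs are allowed because they are needed in Section 2.1.

**PROPOSITION 1.** *Let $m\le n$, $b$, and $\ell$ be positive integers, and assume that $X=2^\ell\ge\max(n,b,8)$. Let $D\subseteq\mathbb Z^n$ consist of at most $2^n$ vectors, each with $\|x\|_1\le X$. Let $a_1,\dots,a_m\in\mathbb Z^n$ have entries of absolute value less than $2^b$. Then the map*
$$x\mapsto (H(a_1\cdot x),\dots,H(a_m\cdot x))$$
*is computed on $D$ by a circuit with $O(\Phi\log^4(n+b))$ weights, where*
$$\Phi=m\ell+nb/\ell+n+b.$$

The proof takes several steps. The first is the digit extraction of [7, 11].

**LEMMA 1.** *For positive integers $q$ and $e$, a circuit with $O(e)$ weights maps each integer $z$ with $|z|<2^eq$ to $\lfloor z/q\rfloor$, $z\bmod q$, and $[z]_q$.*

*Proof.* Add $2^eq$ to $z$. For $i=e,e-1,\dots,0$, compute $u_i=H(z-2^iq)$ and replace $z$ by $z-2^iqu_i$. What is left is the remainder $r$. The quotient is $\sum 2^iu_i-2^e$, and the centered residue is $r-qH(2r-q)$. ■

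Next we reduce many long numbers, each by its own modulus, for about the cost of reading one of them.

**LEMMA 2.** *Let $q_1,\dots,q_K\ge2$ be pairwise coprime, with product at most $2^B$. A circuit with $O(B\log 2K)$ weights maps integers $z_1,\dots,z_K$ of absolute value at most $2^B$ to $[z_1]_{q_1},\dots,[z_K]_{q_K}$.*

*Proof.* Let $P$ be the product, and note that $K\le B$. Choose $e_c\in[0,P)$ congruent to $1$ modulo $q_c$ and to $0$ modulo the other moduli. One linear gate computes $z=\sum e_cz_c$, and $z\equiv z_c\pmod{q_c}$ for all $c$. Since $|z|<K2^BP$, Lemma 1 gives $z\bmod P$ with $O(B)$ weights.

Now use a remainder tree [3]. Put the moduli at the leaves of a balanced binary tree, and let $P_v$ be the product of those below $v$. From $z\bmod P_v$, Lemma 1 gives the remainders at the two children of $v$ with $O(\log P_v)$ weights. Each level of the tree therefore costs $O(B)$. ■

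We will use this together with the following operation. Given integer linear forms $f_1,\dots,f_K$ in $x$, apply the Chinese remainder theorem to each coefficient. This gives a single form, with coefficients in $[0,P)$, that is congruent to $f_c$ modulo $q_c$ for every $c$. We say that the linear gate computing it *packs* $f_1,\dots,f_K$.

Fix now the data of Proposition 1, and put $R=\lceil b/\ell\rceil$ and $t=\lceil n/\ell\rceil$. For $0\le r\le R$, let $S_i(r)$ be the linear form in $x$ whose coefficients are those of $a_i/X^r$ rounded toward zero. Then $S_i(0)=a_i\cdot x$, $S_i(R)=0$, and on $D$ we have
$$|a_i\cdot x/X^r-S_i(r)|\le X. \tag{1}$$
Given moduli $q_1,\dots,q_m$, call $i$ *deceptive at $x$* if there is an $r$ with
$$\big|[S_i(r)]_{q_i}\big|\le X<|S_i(r)|.$$

**LEMMA 3.** *There are distinct primes $q_1,\dots,q_m\in[X^4,X^C]$, where $C$ is an absolute constant, such that at most $t$ indices are deceptive at any $x\in D$.*

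*Proof.* Fix $i$ and $x$. If $i$ is deceptive, then $q_i$ divides a nonzero integer $S_i(r)-v$ with $0\le r<R$ and $|v|\le X$. There are at most $3X^2$ such integers. Each has absolute value at most $2^{b+\ell+1}$, and hence at most $2X$ prime factors. So at most $6X^3\le X^4$ primes make $i$ deceptive at $x$.

By Chebyshev's estimate, $[X^4,X^C]$ contains at least $X^7$ primes for a suitable $C$. Form $m$ disjoint pools of $X^6$ primes, and draw the $q_i$ from them uniformly and independently. For a fixed $x$, the probability that some $t+1$ indices are all deceptive is at most
$$m^{t+1}X^{-2(t+1)}\le X^{-(t+1)}<2^{-n}.$$
A union bound over $D$ finishes the proof. ■

With these primes we obtain answers that are correct for all but $t$ gates.

**LEMMA 4.** *A circuit with $O(\Phi\log^2(n+b))$ weights computes integers $r_1,\dots,r_m\in[0,R]$ and $m$ answer bits with the following property. Put $Y_i=X^{R-r_i}(a_i\cdot x)$. For each $x\in D$ there is a set $F\subseteq[m]$ with $|F|\le t$ such that:*

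1. *if $i\notin F$, the $i$th answer is $H(a_i\cdot x)$ and $|Y_i|\le 2X^{R+1}$;*
2. *if $i\in F$, then $|Y_i|>4X^{R+2}$.*

*Proof.* For each $r$, let the gate $W_r$ pack $S_1(r),\dots,S_m(r)$ with the moduli of Lemma 3. These gates use $O(nR)=O(\Phi)$ weights, and $|W_r|\le X^{Cm+1}$.

Suppose that integers $s_1,\dots,s_m\in[0,R]$ have been computed. Using switches, we form all the numbers
$$W_{s_i}=\sum_r\mathbf 1[s_i=r]\,W_r$$
with $O(mR)=O(\Phi)$ weights. Lemma 2, with $B=O(m\ell)$, then gives all the residues $[S_i(s_i)]_{q_i}$. Call this a *probe*. It costs $O(\Phi\log 2m)$ weights.

Say that $r$ *passes* for $i$ if $|[S_i(r)]_{q_i}|\le X$. Then $R$ passes, and we agree that $-1$ fails. Run bisection for all $i$ in parallel, keeping a failing lower endpoint and a passing upper endpoint, and rounding midpoints up. After $O(\log 2R)$ probes we have $r_i$ such that $r_i$ passes and $r_i-1$ fails. (No monotonicity is needed for this.) One more probe, at $\max(r_i-1,0)$, gives a residue $u_i$. The $i$th answer is $H(u_i)$.

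Let $F=\{i:|S_i(r_i)|>X\}$. Its members are deceptive, so $|F|\le t$.

Suppose that $i\notin F$. By (1), $|a_i\cdot x|\le2X^{r_i+1}$, which is the required bound on $Y_i$. If $r_i=0$, then $u_i=a_i\cdot x$. Otherwise (1) gives $|S_i(r_i-1)|\le2X^2+X<q_i/2$, so $u_i=S_i(r_i-1)$. Since $r_i-1$ fails, $|u_i|>X$, and (1) shows that $a_i\cdot x$ has the sign of $u_i$.

If $i\in F$, then $S_i(r_i)$ is within $X$ of a nonzero multiple of $q_i$. By (1), $|Y_i|\ge(X^4-2X)X^R>4X^{R+2}$. ■

The set $F$ is not known to the circuit, but the gap between the two cases allows it to be detected. Call $J\subseteq[m]$ *positive* if $|\sum_{i\in J}Y_i|>2X^{R+2}$. Since $m\le X$,
$$J\text{ is positive if }|J\cap F|=1,\quad\text{and is not positive if }J\cap F=\emptyset. \tag{2}$$
The next lemma evaluates many such sums at once.

**LEMMA 5.** *Let $G_1,\dots,G_K$ be a partition of $[m]$ into $K=O(t)$ nonempty classes of size at most $g=\lceil m/t\rceil$. Given $x\in D$, the $r_i$, and the indicator vector of a set $J\subseteq[m]$, a circuit with $O(\Phi\log 2m)$ weights computes $\sum_{i\in J\cap G_c}Y_i$ for every $c$.*

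*Proof.* These sums are bounded in absolute value by $M=2^bX^{R+2}$. Let $p_c$ be the least power of the $c$th prime that exceeds $2M$. Since $K\le X$, we have $\log p_c=O(b+\ell)$.

Let $h(i)\in[g]$ be the position of $i$ in its class. For each $h\in[g]$, let the gate $V_h$ pack the forms $a_i\cdot x$ with $h(i)=h$, using the modulus $p_c$ for the member of $G_c$ (and the zero form if there is none). This costs $O(ng)=O(m\ell+n)$ weights. With $O(mR)$ further weights, switches give
$$z_c=\sum_{i\in G_c}\sum_{r=0}^R X^{R-r}\,\mathbf 1[i\in J\text{ and }r_i=r]\,V_{h(i)}.$$
The $c$th required sum is congruent to $z_c$ modulo $p_c$, and therefore equals $[z_c]_{p_c}$. As $|z_c|\le Mp_1\cdots p_K$, Lemma 2 applies with
$$B=O(t(b+\ell))=O(nb/\ell+n+b+\ell)=O(\Phi).\qquad■$$

It remains to separate the members of $F$ from one another. A partition *isolates* an element of a set if its class contains no other element of that set. The following is a standard argument from conflict resolution; compare [12].

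**LEMMA 6.** *There is a sequence of $O(\log^2 2m)$ partitions, each as in Lemma 5, with the following property. Start with any subset of $[m]$ of size at most $t$. For each partition in turn, delete the elements of the current set that it isolates, and possibly others. Then the final set is empty.*

*Proof.* Take a uniformly random map $[m]\to[256t]$ and a set of size $u\le t$. Reveal the values on this set one at a time. Each repeats an earlier value with conditional probability at most $1/256$. If the fibers isolate fewer than half of the elements, there are more than $u/4$ repeats. This has probability at most $2^u256^{-u/4}=2^{-u}$.

Take $\lceil\log m\rceil+2$ independent maps. Since $\sum_{u\ge1}m^u(4m)^{-u}<1$, they can be fixed so that, for every set of size at most $t$, one of them isolates at least half of its elements. Cut the fibers into pieces of size at most $\lceil m/t\rceil$; at most $257t$ classes per map are needed. An isolated element stays isolated when the partition is refined or other elements are deleted. So one pass through these partitions at least halves the set, and $\lfloor\log m\rfloor+1$ passes empty it. ■

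*Proof of Proposition 1.* Start from the answers of Lemma 4. Maintain the indicator vector of a set $A$ of unchecked indices, initially $[m]$. Treat each partition of Lemma 6 in turn, as follows.

Put $J_c=G_c\cap A$ for every $c$, and perform $\lceil\log g\rceil$ rounds. In round $e$, split each $J_c$ in two according to the $e$th binary digit of $h(i)-1$. Keep the first part if it is positive, and the second part otherwise. One application of Lemma 5 makes this decision for all classes. At the end, each $J_c$ has at most one element. A last application gives $Y_i$ for each surviving index $i$. Overwrite its answer by $H(Y_i)=H(a_i\cdot x)$, and remove $i$ from $A$.

If $G_c\cap A\cap F=\{i\}$, then (2) shows that $i$ survives every round. Thus $A\cap F$ undergoes the process of Lemma 6 and ends up empty. Every answer that may have been wrong has then been overwritten, and only correct values have been written.

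There are $O(\log^3 2m)$ applications of Lemma 5, each with $O(m)$ weights of Boolean bookkeeping. Adding the cost of Lemma 4 gives the stated bound. ■

We can now simulate a network layer by layer.

**THEOREM 1.** *A threshold network with $N$ nodes and depth $L$ can be simulated by a circuit with $\tilde O(N^{3/2}L^{1/2})$ weights. If it has $b$-bit weights, then $\tilde O(N\sqrt{bL}+NL)$ weights suffice.*

*Proof.* We may assume that the weights have $b=O(N\log N)$ bits. Since $L\le N$, it is enough to prove the second assertion.

Let $m_d$ be the number of gates of depth $d$. List the values of all nodes of smaller depth and the constant $1$, and pad with zeros to get a vector in $\{0,1\}^N$. Apply Proposition 1 with $n=N$, $m=m_d$, and
$$\ell=\big\lceil\sqrt{Nb/m_d}\,\big\rceil+\lceil\log(N+b)\rceil+3.$$
The layer costs $\tilde O(\sqrt{Nbm_d}+N)$ weights. Summing over $d$ and using $\sum_d\sqrt{m_d}\le\sqrt{LN}$ gives the result. ■

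### 2.1. Unbounded Depth

Theorem 1 gives no saving when the depth is proportional to $N$. A polynomial saving is nevertheless always possible.

**THEOREM 2.** *Every threshold network with $N$ nodes can be simulated by a circuit with $\tilde O(N^{9/5})$ weights.*

We will cut the network into blocks of consecutive gates. Before a block is evaluated, the long sum that each of its gates receives from earlier nodes is replaced by a short description. This description uses a number system adapted to the weights inside the block. It comes from the decomposition in [6], whose proof we include.

**LEMMA 7.** *For $\alpha\in\mathbb Z^k$ there are $p\le k$, positive rationals $\lambda_1,\dots,\lambda_p$ with a common denominator at most $(8k)^{k^2}$, and vectors $v_1,\dots,v_p\in\mathbb Z^k$ supported within the support of $\alpha$, with the following property. The vectors $\alpha_s=\alpha-\sum_{h\le s}\lambda_hv_h$ satisfy $\alpha_p=0$ and, for $1\le s\le p$,*
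$$\lambda_s\le\|\alpha_{s-1}\|_\infty\le(8k)^k\lambda_s,\qquad \|\alpha_s\|_\infty\le\lambda_s/(8k). \tag{3}$$

*Proof.* If $\alpha_{s-1}\ne0$, put $\xi=\alpha_{s-1}/\|\alpha_{s-1}\|_\infty$. Dirichlet's theorem gives an integer $1\le q\le(8k)^k$ and $v_s\in\mathbb Z^k$ with $\|q\xi-v_s\|_\infty\le1/(8k)$. Set $\lambda_s=\|\alpha_{s-1}\|_\infty/q$, so that $\alpha_s=\lambda_s(q\xi-v_s)$ and (3) holds. In every coordinate where $\xi$ is $0$ or $\pm1$, the integer $q\xi_j$ must agree with $v_s$. So the support shrinks strictly at each step. Each step multiplies the common denominator by at most $q$. ■

*Proof of Theorem 2.* Assume that $N$ is large and that the weights have $O(N\log N)$ bits. List the gates in topological order, and cut the list into $O(N/k)$ blocks of at most $k=\lceil N^{2/5}\rceil$ gates. It suffices to simulate one block with $\tilde O(N\sqrt k+k^3)=\tilde O(N^{6/5})$ weights.

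Let $x\in\{0,1\}^N$ hold the values of all earlier nodes and the constant $1$. Let $y\in\{0,1\}^k$ hold the outputs of the block. A gate of the block computes $H(a\cdot x+\alpha\cdot y)$, where $\alpha$ is supported on the gates that precede it. Apply Lemma 7 to $\alpha$. After multiplying the weights of this gate by the common denominator, we may assume that the $\lambda_s$ and the entries of $a$ are integers of $\tilde O(N)$ bits. Put $T=k(8k)^k$ and $Q=2T+2$, so that $\log Q=\tilde O(k)$.

*Step 1: digits.* For each gate we compute from $x$ integers $d_1,\dots,d_p$ with $|d_s|\le Q/2$ such that the numbers $\theta_s=a\cdot x-\sum_{h\le s}\lambda_hd_h$ satisfy
$$\operatorname{dist}(\theta_s/\lambda_s,\,Q\mathbb Z)\le3/4\qquad(1\le s\le p). \tag{4}$$
The $\theta_s$ themselves are not computed. Let $E=4(N+kQ)$, and write $\langle z\rangle=\lfloor Ez\rfloor\bmod EQ$. Define successively
$$\psi_s=\sum_j\langle a_j/\lambda_s\rangle x_j-\sum_{h<s}\langle\lambda_h/\lambda_s\rangle d_h,\qquad d_s=\Big[\Big\lfloor\frac{\psi_s+E/2}{E}\Big\rfloor\Big]_Q,$$
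where $a_j$ denotes the $j$th entry of $a$. The $x_j$ and $d_h$ are integers, so $\psi_s$ differs from $E\theta_{s-1}/\lambda_s$ by a multiple of $EQ$ and an error of at most $N+kQ/2\le E/4$. This gives (4).

The sums over $j$ are at most $k^2$ linear forms in $x$ for the whole block, with values in $[0,NEQ]$. Pack them into one gate, using as moduli the least powers of the first primes that exceed $2NEQ$. Lemma 2, with all its inputs equal to this gate, recovers them. This costs $\tilde O(N+k^3)$ weights. Each $d_s$ then costs $\tilde O(k)$ more by Lemma 1, so the whole step costs $\tilde O(N+k^3)$.

*Step 2: the last valid digit.* Call $s\in[p]$ *valid* if $|\theta_s|\le\lambda_s$, and call $0$ valid as well. By (4), a valid $s\ge1$ has $|\theta_s|\le\frac34\lambda_s$, and an invalid one has $|\theta_s|\ge(Q-\frac34)\lambda_s$. By (3), $\lambda_{s+1}\le\lambda_s$. So if $s<p$ is invalid, then
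$$|\theta_{s+1}|\ge(Q-\tfrac34)\lambda_s-\tfrac Q2\lambda_{s+1}>\lambda_{s+1}.$$
Hence the valid indices form an interval $\{0,\dots,s^*\}$.

We find $s^*$ and $H(\theta_{s^*})$ by bisection, for all gates of the block in parallel. Suppose that an index $s$ has been selected for each gate. Extend $x$ to a vector $x'$ by appending, for each gate and each $h\le k$, the numbers $\mathbf 1[h\le s]\,d_h$ and $\mathbf 1[h=s]$, taking $d_h=0$ for $h>p$. Then $\theta_s$ and $\lambda_s\pm\theta_s$ (with $\lambda_0=0$) are linear forms in $x'$ whose coefficients have $\tilde O(N)$ bits and do not depend on the selection.

The vector $x'$ has dimension $n=N+2k^2$ and norm $\|x'\|_1\le2^{\tilde O(k)}$. The digits are functions of $x$, so $x'$ takes at most $2^N(k+1)^k\le2^n$ values. Proposition 1 therefore applies with $m\le3k$ and $\ell=\lceil N/\sqrt k\rceil$. It evaluates $H$ on all these forms with $\tilde O(N\sqrt k)$ weights, and $O(\log k)$ applications complete the step.

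*Step 3: evaluation.* Suppose that $d_s+v_s\cdot y\ne0$ for some $1\le s\le s^*$, and take the least such $s$. Then
$$a\cdot x+\alpha\cdot y=\lambda_s(d_s+v_s\cdot y)+\theta_s+\alpha_s\cdot y.$$
The last two terms total at most $(\frac34+\frac18)\lambda_s$ in absolute value, so the gate outputs $H(d_s+v_s\cdot y)$.

If there is no such $s$, then $a\cdot x+\alpha\cdot y=\theta_{s^*}+\alpha_{s^*}\cdot y$, and the gate outputs $H(\theta_{s^*})$. This is clear when $s^*=p$, since $\alpha_p=0$. When $s^*<p$, the index $s^*+1$ is invalid, so by (3)
$$|\theta_{s^*}|\ge(Q-\tfrac34-\tfrac Q2)\lambda_{s^*+1}>T\lambda_{s^*+1}\ge|\alpha_{s^*}\cdot y|.$$

The forms $v_s\cdot y$ involve only earlier gates of the block. So the gates can now be evaluated in order, with $O(k^2)$ weights each. ■

## 3. RAMPS AND ARBITRARY SIGMOIDS

We now pass to networks with a single activation function. As in [11], call $\sigma$ *sigmoidal* if it has distinct finite limits at $\pm\infty$ and a nonzero derivative at some point $x_0$. The standard sigmoid $1/(1+e^{-z})$ is an example.

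**THEOREM 3.** *Let $\sigma$ be the ramp or any sigmoidal function. The Boolean function of a threshold network with $N$ nodes, depth $L$, and arbitrary real weights is computed by a network of $\sigma$-gates with*
$$\tilde O\big(\min\{N^{3/2}L^{1/2},\,N^{9/5}\}\big)$$
*weights. If the threshold network has $b$-bit weights, then $\tilde O(N\sqrt{bL}+NL)$ weights suffice.*

This is a consequence of Theorems 1 and 2 and the next lemma. For a sigmoidal $\sigma$ and a circuit without switches, the lemma is essentially Theorem 5 of [11].

**LEMMA 8.** *Let $\sigma$ be as in Theorem 3. A Boolean function computed by a circuit with $w$ weights is computed by a network of $\sigma$-gates with $O(w)$ weights.*

*Proof.* We may assume that the output gate is a threshold gate. We replace each gate by an affine combination of at most two $\sigma$-gates. The combination is absorbed into the gates that read it, which multiplies the number of weights by a constant.

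For the ramp, let $M$ bound all values that occur in the circuit. These values are integers, so
$$H(z)=\rho(z+1)-\rho(z),\qquad z=\rho(z)-\rho(-z),$$
$$uz=\rho(z+M(2u-1))-M\rho(u).$$
One extra ramp gate produces the output.

For a sigmoidal $\sigma$, an affine change lets us assume that its limits at $-\infty$ and $+\infty$ are $0$ and $1$. Replace $H(z)$, $z$, and $uz$ respectively by
$$\sigma\big(M(z+\tfrac12)\big),\qquad\frac{\sigma(x_0+\varepsilon z)-\sigma(x_0)}{\varepsilon\sigma'(x_0)},$$
$$\frac{\sigma(x_0+\varepsilon z-M(1-u))-\sigma(x_0-M(1-u))}{\varepsilon\sigma'(x_0)}.$$

Given $\delta>0$, choose first $\varepsilon$ small, then $M$ large, and then $\eta>0$ small. Each replacement is then within $\delta$ of the true output whenever its inputs are within $\eta$ of their true values, of which there are finitely many. For linear gates, and for switches with $u=1$, this follows from $\sigma(x_0+h)=\sigma(x_0)+\sigma'(x_0)h+o(h)$. For threshold gates, and for switches with $u=0$, it follows from the limits at infinity.

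Start with $\delta=1/4$ at the output and proceed backward, giving each gate the smallest tolerance required by its successors. Comparing the output with $1/2$ yields the required function. ■

## 4. A LOWER BOUND FOR PIECEWISE POLYNOMIAL GATES

Fix a finite set $\mathcal G$ of activations, each piecewise polynomial with finitely many pieces. It may include linear, threshold, and ramp gates. Constants in this section depend on $\mathcal G$.

**THEOREM 4.** *For all large $N$ and all $b\ge2$, there is a threshold network of depth two, with at most $N$ nodes and $b$-bit weights, such that every network over $\mathcal G$ computing the same function has $\Omega(N\sqrt{\min(b,N)})$ weights.*

We use the counting method of [7]. It rests on the following consequence of Warren's theorem [19], given in [7]: $s\ge w$ real polynomials of degree at most $d\ge1$ in $w$ variables take at most $(8eds/w)^w$ sign vectors in $\{-,0,+\}^s$.

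**LEMMA 9.** *On a fixed set of $M$ points with at most $N$ coordinates, the networks over $\mathcal G$ with at most $w$ weights compute at most $2^{O(w(w+\log MN))}$ Boolean functions.*

*Proof.* Count the final comparison as one more threshold gate. There are $2^{O(w\log(w+N))}$ architectures. Fix one of them and one input point. Once a piece is chosen for every activation, with breakpoints counted as pieces, the argument of each gate is a polynomial of degree $2^{O(w)}$ in the weights. Subtracting the breakpoints and letting the choices vary gives $2^{O(w)}$ polynomials. By induction along the graph, their signs determine the pieces actually used, and hence the output. Now apply the sign bound to the polynomials for all $M$ points together. ■

*Proof of Theorem 4.* Let $n=\lfloor(N-1)/4\rfloor$ and $\beta=\min(b-1,n)$. The inputs are $x,y\in\{0,1\}^n$ and $u\in\{0,1\}^\beta$. For an $n\times n$ matrix $A=(a_{ij})$ of integers in $[0,2^\beta)$, let $f_A$ be the disjunction of the $n$ gates
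$$H\Big(\sum_j a_{ij}x_j-\sum_{s=0}^{\beta-1}2^su_s+2^\beta y_i-2^\beta\Big).$$
This is a threshold network of the required kind.

Let $x$ and $y$ be the $j$th and $i$th unit vectors, and let $u$ be the binary expansion of $v$. Then $f_A=1$ exactly when $a_{ij}\ge v$. So the $2^{n^2\beta}$ functions $f_A$ are distinct on a set of $M=n^22^\beta$ points. If each is computed with at most $w$ weights, Lemma 9 gives
$$w(w+\beta+\log N)=\Omega(n^2\beta).$$
Since $\beta+\log N=O(n\sqrt\beta)$, it follows that $w=\Omega(n\sqrt\beta)$. ■

**COROLLARY 1.** *Fix $L\ge2$. Up to logarithmic factors, the worst-case number of weights that a ramp network needs in order to simulate a threshold network with $N$ nodes and depth at most $L$ is $N\sqrt{\min(b,N)}$ for $b$-bit weights, $b\ge2$, and $N^{3/2}$ for real weights.*

*Proof.* Combine Theorems 3 and 4. ■

## 5. SOME REMARKS ON CAPACITY AND SIMULATION

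A threshold architecture with $N$ nodes has VC dimension $O(N^2\log N)$ [2], and an analog one matches this with $O(N\sqrt{\log N})$ weights [11]. The obstruction in Theorem 4 is therefore not visible in the VC dimension. It comes from the $2^{\Omega(N^3)}$ functions that threshold networks compute on the whole cube. Theorem 3 shows that, at bounded depth, the square root of this description length is also enough to evaluate them.

As in [11], the saving is in the number of parameters. The simulating networks are deep, and their weights must be specified to high precision.

Three questions remain open. First, for threshold networks of unbounded depth simulated by ramp networks, we only know that the optimal exponent lies between $3/2$ and $9/5$. Second, Theorem 4 does not cover the standard sigmoid, for which a smaller exponent is not excluded. Third, our circuits use switches to route long numbers, and we do not know whether linear and threshold gates alone permit a polynomial saving for arbitrary real weights.
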